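# Smooth Surfaces Whose Manifold Harmonic Transform Has Linear-Circuit Complexity $m^{3/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold harmonic transform evaluates a linear combination of the first $m$ Laplace–Beltrami eigenfunctions of a surface at $n$ points. Its cost is quasilinear on the flat torus and the round sphere, while butterfly compression on other surfaces has been observed to cost about $n+m^{3/2}$. We show that no linear algorithm lowers the exponent $3/2$ in the worst case. There are smooth closed surfaces in $\mathbb R^3$, of every genus, on which every linear algorithm needs $m^{3/2-o(1)}$ operations for all large $m$. The bound allows unlimited precomputation, arbitrary complex coefficients, and any orthonormal basis of exact eigenfunctions. It holds for any points at which the transform has smallest singular value at least $1/m$, with an error of one tenth of that value permitted. For $n\le m^{3/2}$, a butterfly factorization attains the same exponent. The proof shows that a small corrugation of a narrow band can write $m^{3/2-o(1)}$ freely chosen numbers into the first $m$ eigenpairs. The surfaces are selected by counting and rely on extremely small eigenvalue gaps, so the lower bound does not address typical surfaces or bases of approximate eigenfunctions.

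**Key words.** Manifold harmonics, Laplace–Beltrami operator, lower bounds, linear circuits, butterfly algorithm, quasimodes

## 1. Introduction

Expansions in Laplacian eigenfunctions can be evaluated in quasilinear time on the flat torus, by the fast Fourier transform and its nonuniform variants [11], and on the round sphere [9]. These algorithms use explicit formulas for the eigenfunctions. It is natural to ask whether the formulas are only a convenience, so that every smooth surface has a comparably fast transform after enough precomputation.

Let $\mathcal M$ be a smooth compact Riemannian surface, with Dirichlet or Neumann conditions if it has a boundary. Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of eigenfunctions of $\Delta_{\mathcal M}$, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$. Given points $x_1,\dots,x_n\in\mathcal M$, the *manifold harmonic transform* (MHT) is the map

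$$
c\mapsto\Phi c,\qquad \Phi_{ik}=\varphi_k(x_i),\qquad \Phi\in\mathbb C^{n\times m}. \tag{1.1}
$$

Beckman, Potter, and O'Neil [4] compress $\Phi$ with a butterfly factorization [5, 16, 19]. They prove a cost of $O(n+m^{5/3})$ on the flat torus and observe a cost of about $n+m^{3/2}$ on several surfaces. They also raise the possibility that other trees or orderings could reduce the asymptotic complexity.

The classical lower bounds for Fourier transforms have order $m\log m$, and they restrict the coefficients [17] or the conditioning [2] of the algorithm. Counting gives much stronger bounds for generic matrices [21], but it requires a family of matrices with many free parameters. One can produce such a family on the round sphere by rotating the basis within each eigenspace. This only shows that a basis can be chosen badly. For a lower bound on the surface itself, the free parameters must be forced by the geometry.

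In this work, we construct a smooth tube in $\mathbb R^3$, arbitrarily close to a circular cylinder, with the following property (Theorem 5.1). Let $\mathcal M$ be any surface containing the tube, let $m$ be large, and choose any eigenbasis and any points. If

$$
\sigma_{\min}(\Phi)\ge\frac1m
\qquad\text{and}\qquad
\|\widetilde\Phi-\Phi\|\le\frac{\sigma_{\min}(\Phi)}{10}, \tag{1.2}
$$

then every linear algorithm that applies $\widetilde\Phi$ uses at least

$$
m^{3/2}\exp\big(-10(\log\log m)^2\big) \tag{1.3}
$$

operations. For quasi-uniform points on a closed surface, with $n$ a sufficiently large multiple of $m$, all singular values of $\Phi$ are comparable to $\sqrt n$ [12]. In that case (1.2) asks only for a fixed relative accuracy. To show that the exponent is sharp, we also give a short proof of a matching upper bound on closed surfaces (Theorem 5.4).

The main step is to prescribe how many multiple eigenvalues of the sphere split under a single perturbation. The closest earlier work concerns Arnold's transversality hypothesis [3, 8, 13], which describes the first-order splitting of a multiple eigenvalue. Colin de Verdière used it to prescribe finite parts of spectra [7]. First-order theory is not enough here. A conformal perturbation acts on the first $m$ spherical harmonics through only $O(m)$ of its coefficients.

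We instead use perturbations that oscillate so rapidly that their first-order effect vanishes. Such perturbations are known to produce effective potentials at second order [10]. We control the dependence of the second-order term on the eigenvalue, and thereby prescribe $K$ unrelated $K\times K$ matrices on $K$ eigenspaces, where $K=m^{1/2-o(1)}$. The estimates are strong enough to survive cutting a narrow band out of the sphere and inserting it into another surface.

We begin by specifying the model of computation. We then construct the perturbation of the sphere, assemble the tube from one band per frequency octave, and prove the complexity bounds.

*Notation.* Laplacians are nonnegative. Unmarked norms are $L^2$, Euclidean, or operator norms, and $\sigma_{\min}(\Phi)=\min_{\|c\|=1}\|\Phi c\|$. The product $\langle\cdot,\cdot\rangle$ is Hermitian, while $\int fg$ involves no conjugation. The letters $C$ and $c$, when used as constants, may change from line to line.

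## 2. Linear algorithms

**Definition 2.1.** A *linear algorithm* of length $S\ge n$ starts from inputs $y_1,\dots,y_m$ and computes

$$
y_i=\alpha_iy_{i'}+\beta_iy_{i''},\qquad i',i''<i,\qquad i=m+1,\dots,m+S .
$$

The indices and the constants $\alpha_i,\beta_i\in\mathbb C$ do not depend on the input. The output consists of the last $n$ values. The *cost* of an $n\times m$ matrix is the least length of a linear algorithm that applies it.

A product of sparse matrices with $s$ nonzero entries in total has cost at most $s+n$. The model therefore includes butterfly factorizations with arbitrary trees, hierarchical matrices, and fast multipole methods. Nothing is charged for finding the algorithm.

Although the constants have unlimited precision, a short algorithm can produce only a limited number of distinguishable matrices.

**Lemma 2.2.** *Let $j\ge1$ and $1\le m,n,S\le 8^j$. Take all $n\times m$ matrices of cost at most $S$ whose entries have modulus at most $2^{10j}$. Round the real and imaginary parts of their entries down to multiples of $2^{-10j}$. At most $2^{CjS}$ matrices result, with $C$ absolute.*

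*Proof.* We use Warren's theorem [22], in the form that allows zeros [20]: $s$ real polynomials of degree at most $d$ in $v$ variables take at most $(Cds)^v$ sign patterns in $\{-,0,+\}^s$.

There are $2^{O(jS)}$ choices of the length and the indices. For each choice, the real and imaginary parts of the matrix entries are polynomials of degree at most $S$ in at most $4S$ real variables. The rounded matrix is determined by comparing each polynomial with $2^{O(j)}$ thresholds. This makes $2^{O(j)}$ comparisons in total, which have $2^{O(jS)}$ possible outcomes. ∎

## 3. Prescribed splitting on the sphere

Throughout this section $j$ is a sufficiently large integer, and

$$
\begin{gathered}
q=\big\lceil e^{(\log j)^2}\big\rceil,\qquad N=2^jq,\qquad K=\lfloor 2^j/q^3\rfloor,\qquad D=2qK,\\
w=\frac1{j^2q},\qquad \delta=e^{-Nw^2/200},\qquad t=\delta^2 .
\end{gathered} \tag{3.1}
$$

We will work with harmonics of degree about $N$ that concentrate within distance $w$ of the equator. The perturbation will have amplitude about $t$.

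We write $X\preceq Y$ if $X\le N^{CD}Y$ for an absolute constant $C$, and $O^*(Y)$ for a quantity of norm $\preceq Y$. Since $D\log N/(Nw^2)=O(j^5/q)\to0$, we have

$$
N^{CD}=\delta^{-o(1)},\qquad D\le N/8,\qquad \delta\ge e^{-N}. \tag{3.2}
$$

### 3.1. Spherical harmonics and beams

Let $\sigma$ be latitude and $\theta$ longitude on the unit sphere, with round metric $\mathfrak g_0$ and Laplacian $\Delta$. Put $z=\sin\sigma$ and $\zeta=e^{i\theta}\cos\sigma$. A function has *order* $p$ if it has the form $e^{ip\theta}f(\sigma)$. The orders of a general function are those present in its Fourier series in $\theta$. We call a function *$q$-periodic* if all its orders are multiples of $q$.

Let $H_l$ be the space of spherical harmonics of degree $l$, with eigenvalue $\mu_l=l(l+1)$ and orthogonal projection $P_l$. Set

$$
R_l=(\Delta-\mu_l)^{-1}(I-P_l).
$$

This operator is self-adjoint, has norm at most one, and commutes with rotations and conjugation. We use three standard facts without comment:

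- A product of elements of $H_a$ and $H_b$ has components only in degrees from $|a-b|$ to $a+b$.
- A function of order $p$ has components only in degrees at least $|p|$.
- A polynomial $f$ of degree $d\ge 1$ satisfies $\|f\|_{C^k}\le C_kd^{k+2}\|f\|$.

For $0\le p\le l$, the normalized harmonics are $Y_{l,p}=\zeta^pG_{l,p}(z)$ and $Y_{l,-p}=\overline{Y_{l,p}}$. Here $G_{l,p}$ is a real polynomial of degree $l-p$ with all its roots in $[-1,1]$. Define

$$
\mathcal P=\{N+qi:0\le i<K\},\qquad \mathcal L=\{N+D-i:0\le i<K\}.
$$

For $l\in\mathcal L$, let $E_l\subset H_l$ be the space with orthonormal basis

$$
e_{l,p}=(Y_{l,p}+Y_{l,-p})/\sqrt2,\qquad p\in\mathcal P.
$$

Fix arbitrary real symmetric $K\times K$ matrices $A_l$, $l\in\mathcal L$, with $\|A_l\|\le1$. We regard $A_l$ as an operator on $E_l$. All estimates are uniform in these matrices, and from now on $l\in\mathcal L$.

If $f(z)=\sum_{i\le 2D}f_iz^i$ and $1\le b\le N^8$, then

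$$
\sum_i|f_i|^2\preceq\int_{-1}^1|f(z)|^2(1-z^2)^b\,dz. \tag{3.3}
$$

Indeed, the weight is at least $1/2$ on $|z|\le N^{-8}$. Rescale this interval to $[-1,1]$ and expand in Legendre polynomials, whose coefficients grow at most exponentially with the degree. In particular, $\sup_{[-1,1]}|G_{l,p}|\preceq1$ for $p\in\mathcal P$.

The perturbation will be a sum of beams along great circles, with frequencies in

$$
\mathcal C=\{N^7+20Ni:0\le i\le 2D\}.
$$

For a unit vector $\xi$ and $L\in\mathcal C$, let $\mathcal B_L(\xi)$ be the space of polynomials of degree at most $L+10N$ whose orders about the axis $\xi$ are all at least $L$. Conjugation maps $\mathcal B_L(\xi)$ to $\mathcal B_L(-\xi)$. Beams with different frequencies or separated axes hardly interact.

**Lemma 3.1.** *Let $f\in\mathcal B_L(\xi)$ and $f'\in\mathcal B_{L'}(\xi')$, and let $u,v$ be polynomials of degree at most $4N$. If $L\ne L'$, then $\langle R_l(fu),f'v\rangle=0$. If $L=L'$ and $|\xi-\xi'|\ge N^{-9/4}$, then*

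$$
|\langle R_l(fu),f'v\rangle|\le e^{-N^2}\|fu\|\,\|f'v\|.
$$

*Proof.* The function $h=R_l(fu)$ has orders at least $L-4N$ about $\xi$, and its components have degrees in $[L-4N,L+14N]$. The same holds for $h'=f'v$ with $L'$ and $\xi'$. These intervals are disjoint if $L\neq L'$.

Suppose $L=L'$. Let $J_\xi$ be the self-adjoint generator of rotations about $\xi$, whose eigenvalues are the orders. In the two-dimensional representation of $SU(2)$, the matrix $\gamma=e^{J_\xi}e^{J_{\xi'}}$ has determinant one, and

$$
\|\gamma\|^2+\|\gamma\|^{-2}=\operatorname{tr}\big(e^{2J_\xi}e^{2J_{\xi'}}\big)=2\cosh 2-\sinh^2(1)\,|\xi-\xi'|^2 .
$$

Hence $\|\gamma\|^2\le e^{2-c|\xi-\xi'|^2}$. The space $H_k$ is the $2k$-th symmetric power of this representation, so $e^{J_\xi}e^{J_{\xi'}}$ has norm $\|\gamma\|^{2k}$ on $H_k$. Therefore

$$
|\langle h,h'\rangle|
=\big|\big\langle e^{-J_\xi}h,\;e^{J_\xi}e^{J_{\xi'}}e^{-J_{\xi'}}h'\big\rangle\big|
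\le e^{36N-c(L-4N)|\xi-\xi'|^2}\|h\|\|h'\|.
$$

Since $L\ge N^7$, the exponent is at most $-N^2$. ∎

### 3.2. The second-order term

We now choose beams on which the resolvent can be computed exactly. Let

$$
V_L=L^{-2}\,\Delta P_{\le L+10N}\big(e^{iL\theta}\big)\in\mathcal B_L(e_3),
\qquad U_0=\sum_{L\in\mathcal C}\big(V_L+\overline{V_L}\big).
$$

Note that $\|V_L\|\le C$.

**Lemma 3.2.** *If $u\in H_l$ has order $p$ and $f$ is a polynomial of degree at most $L+8N$, then*

$$
\int f\,R_l(V_Lu)=\frac1{L(L+2p)}\int f\,e^{iL\theta}u .
$$

*Proof.* Only the part of $f$ of order $-(L+p)$ contributes to either side, so assume that $f$ has this order. Then $h=R_lf$ has the same order and satisfies $(\Delta-\mu_l)h=f$. It vanishes to order $L+p$ at the poles, which justifies integration by parts. Away from the poles,

$$
\Delta e^{iL\theta}=\frac{L^2}{\cos^2\sigma}e^{iL\theta},
\qquad
(\Delta-\mu_l)(e^{iL\theta}u)=\frac{L(L+2p)}{\cos^2\sigma}e^{iL\theta}u .
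$$

Since $uh$ has degree at most $L+10N$, we obtain

$$
\int fR_l(V_Lu)=\int V_Luh
=\frac1{L^2}\int e^{iL\theta}\Delta(uh)
=\int\frac{e^{iL\theta}uh}{\cos^2\sigma}
=\frac{1}{L(L+2p)}\int e^{iL\theta}u\,(\Delta-\mu_l)h. \qquad ∎
$$

The factor $1/(L+2p)$ is a Cauchy kernel, so combining different values of $L$ isolates a single order $p$. We pair $U_0$ with a second field $W$. Its dependence on $\theta$ selects a second order $p'$, and its dependence on $z$ selects the degree $l$.

**Lemma 3.3.** *There is a $q$-periodic polynomial $W=\sum_{L\in\mathcal C}(W_L+\overline{W_L})$, with $W_L\in\mathcal B_L(-e_3)$ and $\|W_L\|_\infty\preceq1$, such that*

$$
P_l\big(U_0R_lW+WR_lU_0\big)u=A_lu\qquad\text{for all } l\in\mathcal L,\ u\in E_l .
$$

*Proof.* For $p_0\in\mathcal P$, define $\gamma_{L,p_0}$ by the partial fraction expansion

$$
\sum_{L\in\mathcal C}\frac{\gamma_{L,p_0}}{L(L+2p)}
=\prod_{\substack{|i-N|\le D\\ i\ne p_0}}\frac{p-i}{p_0-i}\;\prod_{L\in\mathcal C}\frac{L+2p_0}{L+2p}. \tag{3.4}
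$$

The expansion exists because the numerator has degree $2D$ in $p$ and the denominator has $2D+1$ simple roots. On the integers $|p-N|\le D$, the function (3.4) equals one at $p_0$ and zero elsewhere. Each $\gamma_{L,p_0}$ is a product of $O(D)$ factors of modulus at most $N^C$, so $|\gamma_{L,p_0}|\preceq1$.

Extend $A_l(p,p')$ by zero outside $\mathcal P\times\mathcal P$. For $p,p'\in\mathcal P$, we next construct a linear functional $T_{p,p'}$ on polynomials in $z$ of degree at most $2D$ such that

$$
T_{p,p'}(G_{l,p}G_{l,p'})=\tfrac12A_l(p,p')\quad(l\in\mathcal L),
\qquad |T_{p,p'}(z^d)|\preceq1 . \tag{3.5}
$$

The products $G_{l,p}G_{l,p'}$ have distinct degrees $2l-p-p'\le2D$. Their leading coefficients have modulus at least $4^{-D}/(4\pi)$, because the harmonics are normalized and the roots lie in $[-1,1]$. In a monic polynomial of degree $d\le 2D$ with such roots, the coefficient of $z^{d-i}$ has modulus at most $(2D)^i$.

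Define $M_d=T_{p,p'}(z^d)$ in increasing order of $d$. Use the equation in (3.5) when $d$ is one of the degrees $2l-p-p'$, and set $M_d=0$ otherwise. With $b=2\pi\,4^D$, this gives

$$
|M_d|\le b+\sum_{i=1}^d(2D)^i|M_{d-i}|.
$$

By induction $|M_d|\le b(4D)^d$, which proves (3.5). Set $T_{p,p'}=0$ outside $\mathcal P\times\mathcal P$.

For $s\in\mathcal P+\mathcal P$, let $g_{L,s}$ be the polynomial of degree at most $2D$ such that

$$
2\pi\int_{-1}^1g_{L,s}(z)f(z)(1-z^2)^{L/2+s}\,dz=\sum_{p_0\in\mathcal P}\gamma_{L,p_0}T_{p_0,s-p_0}(f)
\qquad(\deg f\le 2D).
$$

By (3.3), the Gram matrix of this system has an inverse of norm $\preceq1$. Thus the coefficients of $g_{L,s}$ are $O^*(1)$. Put

$$
W_L=\sum_{s\in\mathcal P+\mathcal P}\bar\zeta^{\,L+s}g_{L,s}(z).
$$

This is a $q$-periodic element of $\mathcal B_L(-e_3)$ of degree at most $L+3N$, and $\|W_L\|_\infty\preceq 1$.

We claim that, for all $|p|,|p'|\le l$,

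$$
\sum_{L}\int W_LY_{l,p'}\,R_l(V_LY_{l,p})=\tfrac12A_l(p,p'). \tag{3.6}
$$

Both sides vanish unless $s=p+p'$ lies in $\mathcal P+\mathcal P$. In that case $s\ge2N$ and $p,p'\le N+D$, so $p,p'\in[N-D,N+D]$. By Lemma 3.2, the left side equals

$$
\sum_{p_0\in\mathcal P}\sum_{L}\frac{\gamma_{L,p_0}}{L(L+2p)}\,T_{p_0,s-p_0}(G_{l,p}G_{l,p'}),
$$

and (3.6) follows from (3.4) and (3.5).

Finally, expand $U_0R_lW+WR_lU_0$ and pair it with two harmonics in $H_l$. Terms with different frequencies $L$ vanish by Lemma 3.1. Terms that pair $W_L$ with $\overline{V_L}$, and their conjugates, have nonzero total order and also vanish. Hence (3.6) and its conjugate give

$$
\int Y_{l,p'}\big(U_0R_lW+WR_lU_0\big)Y_{l,p}=A_l(p,p')+A_l(-p,-p')
$$

for all $|p|,|p'|\le l$. Applied to $e_{l,p}$, this is the assertion. ∎

The self-interaction $U_0R_lU_0$ would split $H_l$ by far more than the term we have just prescribed. We make it scalar by adding rotated copies of $U_0$.

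**Lemma 3.4.** *There are real numbers $c_l=O^*(1)$ and a real $q$-periodic polynomial $U_1$, of degree at most $N^8$ and with $\|U_1\|_\infty\preceq1$, such that $U=U_0+U_1$ satisfies*

$$
\big\|P_{\le4N}UR_lUu-c_lu\big\|+\big\|P_{\le4N}(U_1R_lW+WR_lU_1)u\big\|\preceq e^{-N^2}\|u\|,\qquad u\in H_l .
$$

*Proof.* Let $U_\xi$ be the image of $U_0$ under a rotation taking $e_3$ to $\xi$. For $u\in H_l$ and $v$ of degree at most $4N$, put

$$
b_\xi(u,v)=\langle R_l(U_\xi u),U_\xi v\rangle .
$$

In $b_{e_3}$, each beam $V_L$ or $\overline{V_L}$ interacts only with itself, by comparison of orders. A rotation about $e_3$ multiplies each beam by a phase, so $b_\xi$ does not depend on the rotation chosen. The half-turn $(\sigma,\theta)\mapsto(-\sigma,-\theta)$ preserves $U_0$, so $b_{-\xi}=b_\xi$. By the Clebsch–Gordan rule, $b_\xi(u,v)$ is a polynomial in $\xi$ of degree at most $6N$. By Schur's lemma, its integral over $\xi$ is a fixed real multiple of $\langle u,v\rangle$.

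We evaluate this integral exactly by quadrature. In $z$, use the Clenshaw–Curtis nodes $\cos(\pi i/(6N+1))$, $0\le i\le6N+1$. Their weights are positive and symmetric, and the endpoint weights equal $(6N+1)^{-2}$ [15]. On each parallel other than the poles, use $7N$ equally spaced longitudes. Since the integrand is even, we may keep only the nodes in the upper hemisphere.

These nodes and their antipodes are $cN^{-2}$-separated. Rescale the weights $\varpi_\xi$ so that the pole has weight one. Then $\varpi_\xi\le CN^2$. Set

$$
U_1=\sum_{\xi\ne e_3}\sqrt{\varpi_\xi}\,U_\xi ,
$$

where each rotation is a tilt about a fixed horizontal axis followed by a rotation about $e_3$. Since $q$ divides $7N$, the function $U_1$ is $q$-periodic.

The diagonal terms of $\langle R_l(Uu),Uv\rangle$ add up to $\sum_\xi\varpi_\xi b_\xi(u,v)=c_l\langle u,v\rangle$, with $c_l$ real and $O^*(1)$. There are $N^{O(1)}$ other terms, and Lemma 3.1 bounds each of them. It also bounds every interaction between $U_1$ and $W$, since the beams in $W$ have axes $\pm e_3$. ∎

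### 3.3. Localized quasimodes

The approximate eigenfunctions must be small outside the band $|\sigma|<w$. We use Agmon's method [1] with the polynomial weight

$$
\omega=(1+z^2)^{N/4}.
$$

Since $\omega\cos^N\sigma\le1$, inequality (3.3) gives $\|\omega u\|\preceq\|u\|$ for $u\in E_l$.

**Lemma 3.5.** *Let $g$ be a polynomial with $P_lg=0$. Suppose that either $P_{\le4N}g=0$, or all orders of $g$ have modulus at least $N-D$. Then $\|\omega R_lg\|\preceq\|\omega g\|$.*

*Proof.* Let $f=R_lg$. Since $|\nabla\omega|\le N|z|\omega/2$, integration by parts gives

$$
\|\nabla(\omega f)\|^2-\int\Big(\mu_l+\frac{N^2z^2}{4}\Big)|\omega f|^2\le\|\omega f\|\,\|\omega g\|. \tag{3.7}
$$

In the first case, $\omega f$ has components only in degrees above $3N$, because $\omega$ has degree $N/2$. As $\mu_l\le 2N^2$, the left side of (3.7) is at least $6N^2\|\omega f\|^2$.

In the second case, the $\theta$-derivative alone gives

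$$
\|\nabla(\omega f)\|^2\ge(N-D)^2\int(1+z^2)|\omega f|^2 .
$$

Since $\mu_l\le(N+D+1)^2$, the left side of (3.7) is at least $\int(N^2z^2/2-9ND)|\omega f|^2$. The factor in parentheses is at least one where $z^2\ge20D/N$. Elsewhere $\omega^2\le e^{10D}$. Thus

$$
\|\omega f\|^2\le\|\omega f\|\|\omega g\|+10ND\,e^{10D}\|f\|^2 .
$$

The bound $\|f\|\le\|g\|\le\|\omega g\|$ completes the proof. ∎

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Put $\chi=\chi_0(\sigma/w)$. Our perturbed metric is $(1+tF)\mathfrak g_0$, where

$$
F=U+\delta W .
$$

This is a real $q$-periodic polynomial of degree at most $N^8$, and $\|F\|_\infty\preceq1$.

**Theorem 3.6.** *Let $u\in E_l$ be a unit vector with $A_lu=au$, and let*

$$
\Lambda=\mu_l-t^2\mu_l^2(c_l+\delta a).
$$

*There is a $q$-periodic polynomial $\psi$ such that*

$$
\|\psi-u\|\preceq\delta^2,\qquad \|\chi\psi\|_{C^2}\preceq1,\qquad
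\big\|\big(\Delta-\Lambda(1+tF)\big)\chi\psi\big\|\preceq\delta^6 .
$$

*Moreover, $\|(1-\chi)u\|+\|(\Delta-\mu_l)\chi u\|\preceq\delta^{10}$.*

*Proof.* We omit the subscript $l$ from $R_l$, $\mu_l$, and $c_l$. Define

$$
g_1=(U_0RW+WRU_0)u,\qquad
g_2=P_{>4N}\big(URU+\delta U_1RW+\delta WRU_1\big)u .
$$

Lemmas 3.3 and 3.4 give

$$
P_lg_1=au,\qquad FRFu=cu+\delta g_1+g_2+O^*(\delta^2).
$$

Set

$$
\psi=u+t\mu RFu+t^2\mu^2R(\delta g_1+g_2).
$$

This polynomial has degree at most $3N^8$, and the first two bounds follow. Since $P_{\le4N}Fu=0$, we have

$$
\begin{aligned}
(\Delta-\mu)\psi&=t\mu Fu+t^2\mu^2(\delta g_1-\delta au+g_2),\\
t\mu F\psi&=t\mu Fu+t^2\mu^2(cu+\delta g_1+g_2)+O^*(t^2\delta^2+t^3).
\end{aligned}
$$

Subtract these equations and add $(\mu-\Lambda)(1+tF)\psi=t^2\mu^2(c+\delta a)u+O^*(t^3)$. The result is

$$
\big(\Delta-\Lambda(1+tF)\big)\psi=O^*(\delta^6). \tag{3.8}
$$

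It remains to insert the cutoff. The first case of Lemma 3.5 shows that $RUu$, $RU_1u$, and $RWu$ are $O^*(1)$ after multiplication by $\omega$. Consequently $\|\omega g_1\|\preceq1$. Also $\|\omega g_2\|\preceq1$, because the part removed by $P_{>4N}$ is $cu+O^*(e^{-N^2})$ and $\omega\le2^N$.

The orders of $g_1$ have the form $\pm L\pm(L'+s)\pm p$, with $L,L'\in\mathcal C$, $s\in\mathcal P+\mathcal P$, and $p\in\mathcal P$. All have modulus at least $N-D$. We may therefore apply the second case of Lemma 3.5 to $g_1-au$, and the first case to $g_2$. This gives $\|\omega\psi\|\preceq1$. Since $\omega\psi$ is a polynomial of degree $N^{O(1)}$, we also have $\|\omega\nabla\psi\|\preceq1$.

Where $|\sigma|\ge w/2$, we have $\omega\ge e^{Nw^2/20}=\delta^{-10}$. Hence $\|[\Delta,\chi]\psi\|\preceq\delta^{10}$, and (3.8) gives the third bound. The same argument applied to $u$ gives the last statement. ∎

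The prescribed part of $\Lambda$ has scale $\mu_l^2\delta^5$, while the error is $\delta^{6-o(1)}$. This margin will make $A_l$ recoverable from the exact eigenpairs.

## 4. Construction of the surface

We need a disjoint band for each $j$. The quotient of the sphere by rotation through $2\pi/q$, dilated by $q$, has an equator of length $2\pi$ and is nearly cylindrical there. With $\vartheta=q\theta\in\mathbb R/2\pi\mathbb Z$, its zone $|\sigma|\le1$ is the surface of revolution

$$
X(\sigma,\vartheta)=r(\sigma)e_r+Z(\sigma)e_3,\qquad r=\cos\sigma,\qquad Z(\sigma)=\int_0^\sigma\sqrt{q^2-\sin^2s}\,ds .
$$

Here $e_r,e_\vartheta,e_3$ is the cylindrical frame, and $dX\cdot dX=q^2\mathfrak g_0$. We need to realize the perturbed metric only up to $O^*(t^3)$. For this it suffices to solve the linearized isometric embedding equation twice. That equation is classical [18], and we solve it directly to control the dependence on $q$.

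**Lemma 4.1.** *There is a smooth map $\widetilde X$ on this zone such that*

$$
\big\|q^{-2}\,d\widetilde X\cdot d\widetilde X-(1+tF)\mathfrak g_0\big\|_{C^1}\preceq t^3 .
$$

*For each fixed $k$, we have $\|\widetilde X-X\|_{C^k}\le\delta$ once $j$ is large, uniformly in the matrices $A_l$.*

*Proof.* Given a symmetric tensor $h$, we seek $\Xi=\rho e_r+\tau e_\vartheta+\eta e_3$ with $2\,dX\cdot d\Xi=h$. In the coordinates $(\sigma,\vartheta)$, the equations are

$$
r'\rho_\sigma+Z'\eta_\sigma=\frac{h_{11}}2,\qquad
r(\tau_\vartheta+\rho)=\frac{h_{22}}2,\qquad
r'(\rho_\vartheta-\tau)+Z'\eta_\vartheta+r\tau_\sigma=h_{12}.
$$

The second equation determines $\rho$ from $\tau$. The other two become

$$
\eta_\sigma=\frac{r'}{Z'}\tau_{\sigma\vartheta}+f_1,\qquad
\eta_\vartheta=\frac{r'(\tau_{\vartheta\vartheta}+\tau)-r\tau_\sigma}{Z'}+f_2, \tag{4.1}
$$

where $f_1,f_2$ are linear in $h$ and its first derivatives. With $\beta=q/Z'$, the compatibility condition for (4.1) is

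$$
(\beta\tau_\sigma)_\sigma+\beta^3(\tau_{\vartheta\vartheta}+\tau)=\frac qr\,(\partial_\sigma f_2-\partial_\vartheta f_1).
$$

Impose $\tau=0$ at $\sigma=\pm1$. We have $\beta\to1$ in $C^\infty$ as $q\to\infty$, and $\int\tau_\sigma^2\ge(\pi^2/4)\int\tau^2$. The problem is therefore uniformly elliptic and coercive, and it has a smooth solution.

The right sides of (4.1) now form a closed one-form. Adding $\kappa\,r\int_0^\sigma Z'/r^2$ to $\tau$ changes this form by $-\kappa\,d\vartheta$. Choose $\kappa$ so that its period vanishes, and integrate to find $\eta$. Elliptic regularity shows that the resulting solution $\Xi=\mathcal S h$ satisfies

$$
\|\mathcal Sh\|_{C^k}\le C_kq^C\|h\|_{C^{k+4}}.
$$

Take $\Xi_1=\mathcal S(q^2F\mathfrak g_0)$, $\Xi_2=-\mathcal S(d\Xi_1\cdot d\Xi_1)$, and $\widetilde X=X+t\Xi_1+t^2\Xi_2$. The terms of order $t^2$ in the induced metric cancel. Both claims follow from $\|F\|_{C^k}\le C_kN^{8k+CD}$ and (3.2). ∎

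Fix $h_0>0$ and consider the cylinder $\{x_1^2+x_2^2=1,\ |x_3|\le h_0\}$. Suppose that a tuple $(A_l)_{l\in\mathcal L}$ has been chosen for every $j\ge j_0$. Parametrize the corresponding $\widetilde X$ by $\vartheta$ and $y=Z(\sigma)$. On $|y|\le2j^{-2}$, its displacement from the cylinder,

$$
\widetilde X-(e_r+ye_3),
$$

has $C^k$ norm $O_k(1/q)$. Multiply this displacement by $\chi_0(j^2y/2)$ and translate it to height $10/j$.

The resulting displacements have disjoint supports. Their $C^k$ norms are $O_k(j^{2k}/q)$, which is summable in $j$ for every $k$. Applying them all to the cylinder gives a smooth embedded tube $\mathcal T$. If $j_0$ is large, $\mathcal T$ agrees with the cylinder near its ends and lies in any prescribed $C^\infty$ neighborhood of it.

Since $qw=j^{-2}$, the tube contains a translate of $\widetilde X(\{|\sigma|<w\})$. We call this the *$j$-th band*. For a $q$-periodic function $u$ on the sphere, define

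$$
\iota u=q^{-1/2}\chi u
$$

on this band, and extend it by zero. In the coordinates $(\sigma,\theta)$, the functions $\iota e_{l,p}$ do not depend on the matrices $A_l$.

**Theorem 4.2.** *Let $\mathcal M$ be a smooth compact surface that contains an isometric copy of the $j$-th band in its interior. There are nonincreasing functions $f_l:\mathbb R\to[-1,1]$, $l\in\mathcal L$, such that every unit vector $u\in E_l$ satisfies*

$$
\big|\|\iota u\|-1\big|\preceq\delta,\qquad
\|(q^2\Delta_{\mathcal M}-\mu_l)\iota u\|\preceq\delta,\qquad
\|f_l(\Delta_{\mathcal M})\iota u-\iota A_lu\|\preceq\delta .
$$

*Proof.* The spherical zone covers the band $q$ times, and the area form of the band is $q^2(1+O^*(t))$ times the round one. By Lemma 4.1, functions $f$ supported in the band satisfy

$$
q^2\Delta_{\mathcal M}f=(1+tF)^{-1}\Delta f+O^*(t^3\|f\|_{C^2}).
$$

The first two bounds follow from the last statement of Theorem 3.6.

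For the third, let $f_l(\lambda)$ be the point of $[-1,1]$ nearest to

$$
\frac{\mu_l-t^2\mu_l^2c_l-q^2\lambda}{\mu_l^2\delta^5}.
$$

Take $u,a,\Lambda,\psi$ as in Theorem 3.6. Since $|a|\le1$, we have $|f_l(\lambda)-a|\le\delta^{-5}|q^2\lambda-\Lambda|$ for all $\lambda$. The spectral theorem gives

$$
\|(f_l(\Delta_{\mathcal M})-a)\iota\psi\|\le\delta^{-5}\|(q^2\Delta_{\mathcal M}-\Lambda)\iota\psi\|\preceq\delta .
$$

Replacing $\psi$ by $u$ changes the left side by $O^*(\delta^2)$. A general $u$ can be expanded in an eigenbasis of $A_l$, at the cost of a factor $\sqrt K\preceq1$. ∎

We do not claim that $\iota u$ is close to a single eigenfunction of $\mathcal M$. The rest of the surface may contribute nearby eigenvalues, and Theorem 4.2 holds regardless of them.

## 5. Complexity analysis

### 5.1. The lower bound

We are now ready to prove the main result. A fast transform would give a short description of the matrices $A_l$, and we choose matrices that have no such description.

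**Theorem 5.1.** *For every $h_0>0$ there is a smooth embedded tube $\mathcal T\subset\mathbb R^3$, arbitrarily $C^\infty$-close to $\{x_1^2+x_2^2=1,\ |x_3|\le h_0\}$ and equal to it near its ends, with the following property.*

*Let $\mathcal M$ be a smooth compact surface containing an isometric copy of a dilate of $\mathcal T$, with Dirichlet or Neumann conditions if it has a boundary. Then there is $m_0$ such that, for all $m\ge m_0$, every orthonormal eigenbasis, and all points $x_1,\dots,x_n$, any matrix $\widetilde\Phi$ for which (1.2) holds satisfies*

$$
\operatorname{cost}(\widetilde\Phi)\ge m^{3/2}\exp\big(-10(\log\log m)^2\big).
$$

*Proof.* **Choice of the matrices.** Fix a large $j$ and put $S_j=K^3/j^2$. A *record* consists of the following data:

1. Integers $m\le8^j$ and $n\le S_j$.
2. One of the rounded $n\times m$ matrices $\Psi$ of Lemma 2.2, with $S=S_j$.
3. A list of $n$ items. Each is either the symbol "outside" or a point of the grid of spacing $2^{-20j}$ in $\{|\sigma|\le1,\ 0\le\theta\le2\pi\}$.
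4. For each $l\in\mathcal L$, a nonincreasing sequence $d_l$ of $m$ numbers in $\{-1,-0.9,\dots,0.9,1\}$.

There are at most $(m+1)^{21}$ choices for each $d_l$. By Lemma 2.2, the number of records is at most

$$
2^{O(jS_j+jK)}=2^{O(K^3/j)}.
$$

Given a record, let $Q_l$ be the $n\times K$ matrix of values of the functions $q^{-1/2}\chi e_{l,p}$ at the listed points, with a zero row for each "outside". With $\Psi^+$ denoting the pseudoinverse, define the real symmetric matrices

$$
B_l=\operatorname{Re}\big[(\Psi^+Q_l)^*\operatorname{diag}(d_l)\,(\Psi^+Q_l)\big].
$$

They depend only on $j$ and the record.

Tuples $(A_l)_{l\in\mathcal L}$ of real symmetric matrices form a space of dimension $K^2(K+1)/2$. Give it the norm $\max_l\|A_l\|$. By comparison of volumes, at least $2^{K^2(K+1)/2}$ balls of radius $1/2$ are needed to cover its unit ball. For large $j$ this exceeds the number of records. We can therefore choose matrices with $\|A_l\|\le1$ and

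$$
\max_{l\in\mathcal L}\|A_l-B_l\|>\tfrac12\qquad\text{for every record.} \tag{5.1}
$$

Do this for every $j\ge j_0$, and build $\mathcal T$ as in Section 4.

**A fast algorithm gives a record.** Rescale $\mathcal M$ so that it contains $\mathcal T$ itself. This multiplies $\Phi$ by a constant, and we multiply $\widetilde\Phi$ by the same constant, which does not change its cost. We then have $\sigma_{\min}:=\sigma_{\min}(\Phi)\ge c/m$. Below, constants may depend on $\mathcal M$. All limits are taken as $m\to\infty$ and are uniform in the basis, the points, and $\widetilde\Phi$.

Let $j$ be the largest integer with $4^{j+1}\le\lambda_m$. By Weyl's law $m\asymp4^j$, so $m\le8^j$ for large $m$. Suppose that $\operatorname{cost}(\widetilde\Phi)\le S_j$. Then $n\le S_j\le8^j$. Elliptic regularity gives

$$
\|f\|_\infty\le C\|(1+\Delta_{\mathcal M})f\| \tag{5.2}
$$

on the domain of $\Delta_{\mathcal M}$. It follows that $\|\widetilde\Phi\|\le2\|\Phi\|\le C2^{5j}$. The rounding $\Psi$ of $\widetilde\Phi$ is therefore admissible in item 2, and

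$$
\|\Psi-\Phi\|\le\frac{\sigma_{\min}}{10}+2^{1-7j}=\Big(\frac1{10}+o(1)\Big)\sigma_{\min}. \tag{5.3}
$$

For item 3, round the coordinates of each $x_i$ in the $j$-th band, and mark the other points "outside". For item 4, round $f_l(\lambda_1),\dots,f_l(\lambda_m)$ to the nearest tenth, with ties rounded down. This defines a record.

**The record approximates the matrices.** Let $\Gamma_l$ be the $m\times K$ matrix of the first $m$ eigenfunction coefficients of the functions $\iota e_{l,p}$. For $k>m$ we have $q^2\lambda_k\ge4N^2\ge2\mu_l$, and hence $q^2\lambda_k-\mu_l\ge1+\lambda_k$. By Theorem 4.2 and (5.2), the part of $\iota e_{l,p}$ beyond the first $m$ eigenfunctions is at most $\delta^{1-o(1)}$, both in $L^2$ and uniformly. This is smaller than any fixed power of $1/m$.

The functions $\chi e_{l,p}$ have Lipschitz constants at most $2^{4j}$. Rounding the points thus changes their sample matrix by $O(2^{-13j})$. Together with Theorem 4.2, these bounds give

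$$
\|Q_l-\Phi\Gamma_l\|=o(\sigma_{\min}),\qquad
\|\Gamma_l\|\le1+o(1),\qquad
\big\|\Gamma_l^*\operatorname{diag}(f_l(\lambda_k))\Gamma_l-A_l\big\|=o(1).
$$

By (5.3), $\Psi$ has full column rank and $\|\Psi^+\|\le(10/9+o(1))/\sigma_{\min}$. Hence

$$
\|\Psi^+Q_l-\Gamma_l\|=\|\Psi^+(Q_l-\Psi\Gamma_l)\|\le\frac19+o(1).
$$

It follows that, for all $l\in\mathcal L$,

$$
\|B_l-A_l\|\le\frac1{20}+\frac19\Big(2+\frac19\Big)+o(1)<\frac12 .
$$

This contradicts (5.1). Therefore

$$
\operatorname{cost}(\widetilde\Phi)>S_j\ge \frac{c\,m^{3/2}}{q^9j^2}.
$$

Since $q\le2e^{(\log j)^2}$ and $j\le\log m$ for large $m$, the result follows. ∎

**Remark 5.2.** The argument also bounds storage in bits. Enlarge item 2 to include the roundings of matrices printed by programs of at most $S_j$ bits on a fixed universal machine. The bound on the number of records is unchanged. For the resulting tube, suppose that $n$ is at most (1.3). Then any program that prints a rational matrix $\widetilde\Phi$ satisfying (1.2) has length at least (1.3), whatever its running time.

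### 5.2. A matching upper bound

To see that the exponent is sharp, we combine the butterfly recursion [16, 19] with two standard tools. The first is finite propagation speed [6]. The second is Hörmander's bound [14]: on a smooth closed surface,

$$
\sum_{\sqrt{\lambda_k}\in[a,a+1]}|\varphi_k(x)|^2\le C(1+a),\qquad a\ge0. \tag{5.4}
$$

Put $\Omega=2+\sqrt{\lambda_m}\asymp\sqrt m$.

**Lemma 5.3.** *Let $\mathcal M$ be a smooth closed surface, and fix $\eta,B,C_0>0$. Let $1\le b\le\Omega$. Let $\tau\subset\mathcal M$ have diameter at most $C_0/b$, and let $\nu$ be a set of indices whose frequencies $\sqrt{\lambda_k}$ lie in a subinterval of $[0,\Omega]$ of length $b$. There is an orthogonal projection $\Pi_{\tau\nu}$ on $\mathbb C^\nu$, of rank at most $C\Omega^{1+3\eta}/b$, such that*

$$
\Big|\sum_{k\in\nu}c_k\varphi_k(x)\Big|\le C\Omega^{-B}\|c\|,\qquad x\in\tau,\quad c\in\ker\Pi_{\tau\nu}.
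$$

*Proof.* Choose an even smooth function $T:\mathbb R\to[0,1]$ equal to one on the interval. Require it to be supported within distance $b$ of the interval and its reflection, with $|T^{(i)}|\le C_ib^{-i}$. Let $\tau_i$ be the $i\Omega^\eta/b$-neighborhood of $\tau$, and put $T_i=1_{\tau_i}T(\sqrt{\Delta_{\mathcal M}})$.

Write $T(\sqrt{\Delta_{\mathcal M}})$ as a superposition of the propagators $\cos(s\sqrt{\Delta_{\mathcal M}})$. Finite propagation speed and the decay of $\widehat T$ give $\|T_i(1-1_{\tau_{i+1}})\|=O(\Omega^{-\infty})$. For $f=\sum_{k\in\nu}c_k\varphi_k$ we have $T_if=1_{\tau_i}f$. Thus, for any fixed $\kappa$,

$$
1_{\tau_1}f=T_1T_2\cdots T_\kappa f+O(\Omega^{-\infty})\|c\| .
$$

By (5.4), the squared Hilbert–Schmidt norm of $T_i$ is at most $C\Omega^{1+2\eta}/b$. So $T_i$ has at most $C\Omega^{1+3\eta}/b$ singular values above $\Omega^{-\eta/2}$. The product is therefore within $\Omega^{-\kappa\eta/2}$ of an operator of rank at most $C_\kappa\Omega^{1+3\eta}/b$.

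On a subspace of $\mathbb C^\nu$ of at most this codimension, $\|f\|_{L^2(\tau_1)}\le C\Omega^{-\kappa\eta/2}\|c\|$. We also have $\|\nabla f\|_\infty\le C\Omega^3\|c\|$. Average over the ball of radius $\Omega^{-B-3}$ about $x$, and take $\kappa$ large. ∎

**Theorem 5.4.** *Let $\mathcal M$ be a smooth closed surface, and fix $\varepsilon,B>0$. For every eigenbasis and all points, there is a matrix $\widetilde\Phi$ with*

$$
\|\widetilde\Phi-\Phi\|\le C\sqrt n\,m^{-B/2},\qquad \operatorname{cost}(\widetilde\Phi)\le Cm^{\varepsilon}(n+m^{3/2}).
$$

*Proof.* Choose $\eta\le\varepsilon/4$ with $1/\eta$ an integer, and put $b_i=\Omega^{i\eta}$ for $0\le i\le1/\eta$. At level $i$, partition $[0,\Omega]$ into $O(\Omega/b_i)$ intervals of length at most $b_i$. Partition $\mathcal M$ into $O(b_i^2)$ cells of diameter $O(1/b_i)$. Dyadic subdivision makes both families nested, with a single cell at level $0$ and a single interval at the last level. We identify each interval with the set $\nu$ of indices $k\le m$ whose frequencies it contains.

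At level $0$, let $y_{\mathcal M\nu}$ be the restriction of the input $c$ to $\nu$. It has $O(\Omega)$ entries by (5.4). At level $i\ge1$, set

$$
y_{\tau\nu}=\Pi_{\tau\nu}\bigoplus_{\nu'\subset\nu}y_{\tau'\nu'},
$$

where $\tau'\supset\tau$ and the sets $\nu'$ belong to level $i-1$. Store $y_{\tau\nu}$ in an orthonormal basis of the range of $\Pi_{\tau\nu}$.

Projections do not increase norms. By Lemma 5.3, applied with $B+1$, each level changes the represented function on each cell by at most $C\Omega^{-B}\|c\|$. Level $i$ applies $O(b_i^2\Omega/b_{i-1})$ matrices, one for each pair $(\tau,\nu')$. Each has $O(\Omega^{2+6\eta}/b_{i-1}^2)$ entries, so the level costs $O(\Omega^{3+8\eta})$. At the last level, evaluation costs $O(\Omega^{3\eta})$ per point. ∎

**Corollary 5.5.** *For every genus there is a smooth closed surface in $\mathbb R^3$ with the following property. For any eigenbasis and any $n\le m^{3/2}$ points with $\sigma_{\min}(\Phi)\ge1/m$, the least cost of a matrix satisfying (1.2) is $m^{3/2+o(1)}$ as $m\to\infty$. On every closed connected orientable surface, the smooth metrics with this property are $C^1$-dense among smooth metrics.*

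*Proof.* Each genus is represented by an embedded surface containing a piece of a circular cylinder. Replace that piece by a dilate of $\mathcal T$. Then apply Theorem 5.1, and Theorem 5.4 with $B=4$.

For density, take a simple closed geodesic of the given metric. In Fermi coordinates about it, the metric is $ds^2+J(s,y)^2dy^2$ with $J=1+O(s^2)$. Replacing $J$ by $1+(1-\chi_0(s/\epsilon))(J-1)$ changes the metric by $O(\epsilon)$ in $C^1$ and creates a flat cylinder. Insert a sufficiently short dilate of $\mathcal T$ there. ∎

## 6. Discussion

We have shown that the worst-case exponent of linear algorithms for the MHT on smooth closed surfaces is exactly $3/2$, under the sampling and accuracy conditions (1.2). This is the exponent observed in [4]. No choice of trees, orderings, or sparse factorizations can lower it on all smooth surfaces. The obstruction is local, since one short tube imposes the lower bound on every surface that contains it.

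The result has three limitations. First, the matrices written into the tube are selected by counting, so we obtain no lower bound for an explicitly given surface. Second, the threshold $m_0$ is very large, and the theorem does not explain the scaling seen at practical problem sizes. Third, the matrices act through eigenvalue splittings of size $\exp(-m^{1/2-o(1)})$, which an eigensolver with polynomially small residuals would not resolve. Theorem 5.1 therefore does not rule out faster transforms for a basis of approximate eigenfunctions, or under a hypothesis on eigenvalue gaps. It shows that a general improvement by linear algorithms requires some such change in the problem.

Two questions remain open here. The first is whether a superlinear power lower bound holds on a real-analytic surface or a planar domain, where spherical bands cannot be inserted. The second is whether the construction extends to dimension $d$, where the eigenvalue multiplicities of the sphere suggest the exponent $2-1/d$.
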